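\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\re}{Re}

\title{Exact step size bounds for the inertial forward-backward algorithm
under co-coercivity at the solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lorenz and Pock proved convergence of an inertial forward-backward algorithm
for monotone inclusions $0\in(A+B)(x)$ in which $B$ is co-coercive only with
respect to the solution set. In this paper, we determine how far their step
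size bound can be improved under this hypothesis, for a constant step size and
a constant extrapolation factor $\alpha$. For general operators it is sharp. If
$B$ is the gradient of a convex function and $\alpha\le 1/3$, the exact bound on
the normalized step size is given by an elliptic integral,
\[
2\Big(\frac1\pi\int_0^\pi\sqrt{1-\alpha-2\alpha\cos\theta}\,d\theta\Big)^2 .
\]
At $\alpha=1/3$, where the known bound vanishes, this equals $32/(3\pi^2)$. For
every larger step size we construct a finite-dimensional problem, with
skew-symmetric $A$, on which the iterates grow exponentially. For every smaller
one we prove weak convergence in Hilbert space. We also find the exact bounds
when $A$ is a subdifferential and when both operators come from convex
functions. The critical step sizes themselves are not treated.
\end{abstract}

\section{Introduction}

Convex programs, variational inequalities and saddle-point problems can often
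be brought into the form
\begin{equation}\label{eq:problem}
\text{find } x\in X:\quad 0\in A(x)+B(x),
\end{equation}
where $X$ is a real Hilbert space, $A$ and $B$ are maximal monotone, and
$B:X\to X$ is single-valued. We assume that the solution set $S$ is not empty.
The forward-backward algorithm~\cite{LM} alternates an explicit step on $B$ with
a resolvent step on $A$. We ask how long these steps may be when they are
combined with extrapolation.

\subsection{Inertial methods}

Extrapolation along the last step goes back to Polyak~\cite{Polyak} and
Nesterov~\cite{Nesterov}. Alvarez and Attouch~\cite{AA} added it to the proximal
point algorithm and obtained convergence for factors below $1/3$. Moudafi and
Oliny~\cite{MO} included a forward step, taken at the current iterate. Lorenz
and Pock~\cite{LP} moved the forward step to the extrapolated point and
introduced a preconditioner $M$. With constant parameters $\lambda>0$ and
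$\alpha\in[0,1)$, and with $x^0=x^{-1}$, their scheme is
\begin{equation}\label{eq:LP}
\begin{cases}
y^k=x^k+\alpha(x^k-x^{k-1})\\
x^{k+1}=(\id+\lambda M^{-1}A)^{-1}(\id-\lambda M^{-1}B)(y^k).
\end{cases}
\end{equation}
Their hypothesis on $B$ is
\begin{equation}\label{eq:coco}
\scp{B(x)-B(x^*)}{x-x^*}\ge\norm{B(x)-B(x^*)}_{L^{-1}}^2
\qquad(x\in X,\ x^*\in S).
\end{equation}
Throughout, $M$ and $L$ are bounded, selfadjoint and uniformly positive
definite. We call $\gamma>0$ a \emph{normalized step size} if
$\lambda L\le\gamma M$. For constant parameters, Theorem~2 of~\cite{LP} gives weak
convergence if
\begin{equation}\label{eq:LPbound}
\gamma<\frac{2(1-3\alpha)}{(1-\alpha)^2}.
\end{equation}
For $\gamma=1$ this means $\alpha<\sqrt5-2\approx0.236$. It is also observed
in~\cite{LP} that all $\alpha<1/3$ are allowed when $B$ is linear and selfadjoint
with $\lambda B<M$. This suggests that a potential for $B$ should enlarge the
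region~\eqref{eq:LPbound}.

Later work added relaxation~\cite{AC} and treated inertial iterations of
quasi-nonexpansive maps~\cite{FMP}. For $A=0$, the latter theory gives the bound
$2(1-\alpha)^2/(1-\alpha+2\alpha^2)$. These analyses do not use potentials.

\subsection{Co-coercivity at the solutions}

Condition~\eqref{eq:coco} compares a point only with solutions. It already
appears in~\cite{MO} and is now often called star-cocoercivity~\cite{GLG}. For
gradients it is much weaker than Lipschitz continuity. It holds with $L=l\id$
for $B=\nabla f$ as soon as the convex function $f$ exceeds its linearization at
each $x^*\in S$ by at most $\frac l4\norm{x-x^*}^2$. Goujaud, Taylor and
Dieuleveut~\cite{GTD1} found the optimal complexity of minimization under such
quadratic upper bounds. We are not aware of an earlier result that uses a
potential for $B$ to improve~\eqref{eq:LPbound} under~\eqref{eq:coco} alone.

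\subsection{Frequency domain methods}

Our convergence proof uses multipliers of the kind introduced by Zames and
Falb~\cite{ZF} and Willems and Brockett~\cite{WB}, together with the classical
factorization and truncation argument. Lessard, Recht and Packard~\cite{LRP}
brought these tools to optimization. Our examples use an idea of Goujaud, Taylor
and Dieuleveut~\cite{GTD2}, who prescribe a cycle of the heavy ball method on
roots of unity and then interpolate a convex function. What is new here is an
explicit multiplier, of infinite length, and a family of cycles whose step sizes
approach the bound certified by that multiplier.

\subsection{Content}

For $0\le\alpha\le1/3$ put
\[
m=m(\alpha)=\frac1\pi\int_0^\pi\sqrt{1-\alpha-2\alpha\cos\theta}\,d\theta .
\]
We distinguish four cases and define a number $\Gamma=\Gamma(\alpha)$ in each. In
the table, $g$ is proper, convex and lower semicontinuous, and $f$ is convex and
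differentiable.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{cllll}
\hline
Case & $A$ & $B$ & $\Gamma(\alpha)$ & $\Gamma(1/3)$\\
\hline
I & general & general & $2(1-3\alpha)/(1-\alpha)^2$ & $0$\\
II & general & $\nabla f$ & $2m(\alpha)^2$ & $32/(3\pi^2)\approx1.081$\\
III & $\partial g$ & general & $2(1-\alpha)^2/(1-\alpha+2\alpha^2)$ & $1$\\
IV & $\partial g$ & $\nabla f$ & $2(1-\alpha)$ & $4/3$\\
\hline
\end{tabular}
\end{center}
In Cases I and II we set $\Gamma(\alpha)=0$ for $\alpha>1/3$.

In Section~\ref{sec:div} we show that, under~\eqref{eq:coco}, the
scheme~\eqref{eq:LP} can diverge for every $\gamma>\Gamma$. In
Section~\ref{sec:conv} we show that it converges for every $\gamma<\Gamma$.
Case~II is the main result. Convergence in Case~I is the theorem of~\cite{LP}.
The examples in Cases I and III are routine eigenvalue computations
(compare~\cite{IH}), included to complete the table. Section~\ref{sec:pd} applies
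Case~II to the primal-dual algorithm of~\cite{LP}, and the last section lists
what remains open.

\section{Divergent examples}\label{sec:div}

We first remove $M$, $L$ and $\lambda$ from the notation. Equip $X$ with the inner
product $\scp{M\cdot}{\cdot}$ and replace $A,B$ by
$\lambda M^{-1}A,\lambda M^{-1}B$. This preserves each of the four cases. Since
$L^{-1}\ge(\lambda/\gamma)M^{-1}$, we arrive at
\begin{gather}
y^k=x^k+\alpha(x^k-x^{k-1}),\qquad x^{k+1}=(\id+A)^{-1}(y^k-B(y^k)),
\label{eq:alg}\\
\norm{B(x)-B(x^*)}^2\le\gamma\scp{B(x)-B(x^*)}{x-x^*}
\qquad(x\in X,\ x^*\in S).\label{eq:star}
\end{gather}
Conversely, this is \eqref{eq:LP}--\eqref{eq:coco} with $M=\id$, $\lambda=1$ and
$L=\gamma\id$.

A \emph{filter} is a power series $U(\zeta)=\sum_{j\ge0}U_j\zeta^j$ with real,
absolutely summable coefficients. It acts on sequences by
$(Ux)_k=\sum_jU_jx_{k-j}$. A bar denotes complex conjugation on the circle
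$|\zeta|=1$. The algorithm involves the filters
\[
Y=1+\alpha(1-\zeta),\qquad H=1-\zeta Y=(1-\zeta)(1-\alpha\zeta).
\]
On the circle, a direct computation gives
\begin{equation}\label{eq:rho}
\re H=\tfrac12|1-\zeta|^2\rho,\qquad
\rho=1-\alpha-\alpha(\zeta+\bar\zeta)=1-3\alpha+\alpha|1-\zeta|^2 .
\end{equation}

We call a filter $U$ \emph{extrapolating} if $U(1)=1$, $U_j\le0$ for $j\ge1$, and
$\sum_jj|U_j|<\infty$. In that case $1/U=U_0^{-1}\sum_{i\ge0}(1-U/U_0)^i$ is a
filter whose coefficients are nonnegative and sum to one. They have a finite
first moment, because $U\ge1$ and $U'$ is bounded on $[0,1)$.

One particular extrapolating filter governs both divergence and convergence in
Case~II.

\begin{lemma}\label{lem:N}
Let $0\le\alpha\le1/3$. Expand $q=\sqrt\rho/m=\sum_{j\in\mathbb Z}q_j\zeta^j$ on
the circle and put $N_j=q_j-q_{j+1}$ for $j\ge0$. Then $N$ is extrapolating,
$N_1\le N_2\le\dots\le0$, and on the circle
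\begin{equation}\label{eq:Nq}
\bar N-\zeta N=(1-\zeta)q,\qquad
\re\big[(1-\zeta)N\big]=\tfrac12|1-\zeta|^2q .
\end{equation}
\end{lemma}

\begin{proof}
We have $q_0=1$ and $q_{-j}=q_j$. Choose $r\in[0,1]$ with
$r/(1+r^2)=\alpha/(1-\alpha)$. Then $q=c|1-r\zeta|$ for some $c>0$. The
coefficients of $(1-\zeta)^{1/2}=\sum_j\kappa_j\zeta^j$ are absolutely summable,
and the Beta integral gives
\[
\kappa_j=-\frac1\pi\int_0^1t^{j-3/2}\sqrt{1-t}\,dt\qquad(j\ge1).
\]
Hence $\sum_j|q_j|<\infty$, and for $j\ge1$
\[
q_j=c\sum_{i\ge0}\kappa_{j+i}\kappa_ir^{j+2i}
=-\frac c\pi\int_0^1(rt)^j\,t^{-3/2}\sqrt{(1-t)(1-r^2t)}\,dt .
\]
Thus $N_j$ is given by the same expression with an extra factor $1-rt$ in the
integrand. It is therefore nonpositive and nondecreasing for $j\ge1$. Moreover,
$N(1)=q_0=1$ and $\sum_{j\ge1}j|N_j|=\sum_{j\ge1}|q_j|<\infty$. The first identity
in~\eqref{eq:Nq} follows by comparing coefficients. Multiplying it by
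$1-\bar\zeta$ gives the second.
\end{proof}

The next lemma produces a potential from finitely many prescribed gradients.

\begin{lemma}\label{lem:interp}
Let $y^k,b^k$, $1\le k\le n$, be vectors in a Euclidean space. Suppose that there
are $R,\beta_0>0$ with
\[
\norm{b^k}=\beta_0,\qquad \scp{b^k}{y^k}=R,\qquad
\scp{b^k}{y^l}<R\quad(l\ne k),\qquad \beta_0^2<\gamma R .
\]
Then there is a convex function $f$ with Lipschitz gradient, positively
homogeneous of degree two and positive away from $0$, such that
$\nabla f(y^k)=b^k$ for all $k$ and
$\norm{\nabla f(x)}^2\le\gamma\scp{\nabla f(x)}{x}$ for all $x$.
\end{lemma}

\begin{proof}
Put $z^k=y^k-\varepsilon b^k$ and $R'=R-\varepsilon\beta_0^2$. For small
$\varepsilon>0$ we have $\beta_0^2\le\gamma R'$ and $\scp{b^k}{z^l}\le R'$, with
equality for $l=k$. Let $p$ be the gauge of the convex hull of the points $z^k$
and the ball of radius $R'/\beta_0$ about $0$. It is $(\beta_0/R')$-Lipschitz and
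positive away from $0$. Also $p\ge\scp{b^k}{\cdot}/R'$, and both sides equal $1$
at $z^k$.

Consequently $\phi=\frac{R'}2p^2$ satisfies $b^k\in\partial\phi(z^k)$. Every
$b\in\partial\phi(z)$ satisfies $\norm b\le\beta_0p(z)$ and $\scp bz=R'p(z)^2$, so
that $\norm b^2\le\gamma\scp bz$. Let
\[
f(x)=\min_z\ \phi(z)+\frac1{2\varepsilon}\norm{x-z}^2 .
\]
This function inherits convexity, homogeneity and positivity from $\phi$, and
$\nabla f$ is $(1/\varepsilon)$-Lipschitz. Finally, $\nabla f(x)=b$ holds exactly
when $x=z+\varepsilon b$ with $b\in\partial\phi(z)$. This gives the two remaining
claims.
\end{proof}

\begin{theorem}\label{thm:div}
Let $\alpha\in[0,1)$, fix one of the Cases I--IV, and let
$\gamma>\Gamma(\alpha)$. Then there are a finite-dimensional space $X$, operators
$A,B$ of that case satisfying~\eqref{eq:star} with $S=\{0\}$, and a point
$x^0=x^{-1}$, such that the iterates~\eqref{eq:alg} satisfy
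\[
\limsup_{k\to\infty}\norm{x^k}^{1/k}>1 .
\]
The operator $A$ is linear and $B$ is Lipschitz continuous. In Case~II with
$\alpha\le1/3$, $A$ is skew-symmetric. In Cases III and IV, $A=0$.
\end{theorem}

\begin{proof}
Steps 1--4 treat Case~II with $\alpha\le1/3$ and Case~IV. Step~5 treats the rest.

\emph{Step 1: a periodic sequence.}
Let $\Omega$ be the set of $n$-th roots of unity other than $1$, where $n$ will be
large. Let $X_0=\C^\Omega$, with the real inner product
\[
\scp x{x'}=\frac1n\re\sum_{\zeta\in\Omega}\overline{x(\zeta)}\,x'(\zeta).
\]
Define an extrapolating filter $U$ and a function $\beta>0$ on $\Omega$ by
\[
\text{II:}\quad U=N,\ \ \beta^2=m\sqrt\rho\,;\qquad\qquad
\text{IV:}\quad U=\frac{1-\alpha\zeta}{1-\alpha},\ \ \beta^2=1-\alpha .
\]
Let $A_0$ be multiplication by $\beta^2(1-\zeta)U-H$. In Case~IV this function is
zero. In Case~II its real part is $\frac12|1-\zeta|^2(\beta^2q-\rho)=0$,
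by~\eqref{eq:rho} and~\eqref{eq:Nq}. So $A_0$ is skew-symmetric.

For $k\in\mathbb Z$ put
\[
\xi^k(\zeta)=-\frac{\zeta^{1-k}}{\beta\,(1-\zeta)\,U},\qquad
\eta^k=\xi^k+\alpha(\xi^k-\xi^{k-1})=Y\xi^k,\qquad
b^k(\zeta)=\beta\zeta^{-k}.
\]
These sequences have period $n$. Since $\eta^k-\xi^{k+1}=-H\xi^{k+1}$, we have
\begin{equation}\label{eq:orbit}
(\id+A_0)\xi^{k+1}=\eta^k-b^k .
\end{equation}

\emph{Step 2: for large $n$, Lemma~\ref{lem:interp} applies to the pairs
$(\eta^k,b^k)$.}
First, $\norm{b^k}^2=\frac1n\sum_\Omega\beta^2\to\Gamma/2$ as $n\to\infty$.

Write $Y/U=\sum_ih_i\zeta^i$. Then $\sum_ih_i=1$, and the finite first moment gives
$\tau_l:=\sum_{i\ge l}|h_i|=o(1/l)$. The partial sums of the $h_i$ are the
coefficients of
\[
\frac{Y}{(1-\zeta)U}=\Big(\alpha+\frac1{1-\zeta}\Big)\frac1U ,
\]
so each of them is at least $2\delta:=1/U_0$. Neither $h_i$ nor $\delta$ depends
on $n$. We use the identity
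\[
\omega(j):=-\frac1n\sum_{\zeta\in\Omega}\frac{\zeta^{j+1}}{1-\zeta}
=\frac{n-1}{2n}-\frac{j\bmod n}{n},
\]
which holds because both sides have mean zero over a period and the same
increments. It gives
\[
R(j):=\scp{b^k}{\eta^{k-j}}=\sum_{i\ge0}h_i\,\omega(i+j).
\]
By dominated convergence, $R(0)\to1/2$. Since $\gamma>\Gamma$, it follows that
$\norm{b^k}^2<\gamma R(0)$ for large $n$.

Now let $1\le j\le n-1$ and $l=n-j$. Then
\[
R(0)-R(j)=\frac jn-\sum_{i\bmod n\,\ge\,l}h_i
=\sum_{i\bmod n\,<\,l}h_i-\frac ln .
\]
If $l>\delta n$, the middle expression is at least
$1/n-\tau_{\lceil\delta n\rceil}$. If $l\le\delta n$, the last one is at least
$\delta-\tau_n$. Both bounds are positive for large $n$, so $R(j)<R(0)$. We fix
such an $n$.

\emph{Step 3: exponential growth.}
For $\vartheta\ge1$ put
\[
\eta_\vartheta^k=(1+\alpha)\xi^k-\alpha\vartheta^{-1}\xi^{k-1},\qquad
b_\vartheta^k=\eta_\vartheta^k-\vartheta(\id+A_0)\xi^{k+1}.
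\]
For $\vartheta=1$ these are $\eta^k$ and $b^k$, by~\eqref{eq:orbit}. Increasing $k$
by one multiplies both by $\bar\zeta$, which is an isometry. Hence
$\norm{b_\vartheta^k}$ and $\scp{b_\vartheta^k}{\eta_\vartheta^k}$ do not depend
on $k$. The finitely many strict inequalities of Step~2 persist for some
$\vartheta>1$.

Let $f$ be the function that Lemma~\ref{lem:interp} provides for these pairs. By
homogeneity, $\nabla f(\vartheta^k\eta_\vartheta^k)=\vartheta^kb_\vartheta^k$.
Therefore the sequence $\vartheta^k\xi^k$ satisfies the recursion~\eqref{eq:alg}
for the operators $A_0$ and $\nabla f$.

\emph{Step 4: starting from rest.}
It remains to meet the requirement $x^0=x^{-1}$. We add one coordinate and change
the potential near the starting point.

For $0<\kappa<\min(\gamma,1)$ consider the scalar recursion
\[
s_k=t_k+\alpha(t_k-t_{k-1}),\qquad t_{k+1}=(1-\kappa)s_k,\qquad t_0=t_{-1}=1 .
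\]
Its characteristic roots lie in the open unit disc, so $s_k\to0$. For $k\ge1$,
$s_k$ is a polynomial in $\kappa$ which is nonpositive at $\kappa=1$. Avoiding
countably many values, we can thus fix $\kappa$ such that $s_k\ne1$ for all
$k\ge1$. Then $\inf_{k\ge1}|s_k-1|>0$.

On $X=X_0\times\R$ let $A(x,t)=(A_0x,0)$. Put
$\tilde b=\xi^0-\vartheta(\id+A_0)\xi^1$ and, for a large number $T$,
\[
\Phi(x,t)=f(x)+\tfrac\kappa2t^2,\qquad
\ell(x,t)=\Phi(\xi^0,T)+1+\scp{\tilde b}{x-\xi^0}+\kappa T(t-T).
\]
Take a convex $C^2$ function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi'=1$ on
$[1,\infty)$, and set
\[
\tilde f=\Phi+\chi(\ell-\Phi),\qquad B=\nabla\tilde f .
\]
The map $(u,v)\mapsto u+\chi(v-u)$ is convex and nondecreasing in both arguments,
so $\tilde f$ is convex. At each point, $B$ is a convex combination of
$\nabla\Phi$ and $\nabla\ell$. It equals $\nabla\ell=(\tilde b,\kappa T)$ at
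$(\xi^0,T)$, and it equals $\nabla\Phi$ outside $Z=\{\ell>\Phi\}$. Since
\[
\ell-\Phi=1+f(\xi^0)-f(x)+\scp{\tilde b}{x-\xi^0}-\tfrac\kappa2(t-T)^2 ,
\]
the set $Z-(0,T)$ is bounded and independent of $T$. In particular, $B$ is
Lipschitz continuous. Uniformly for $z\in Z$ we have $B(z)=(0,\kappa T)+O(1)$, and
hence
\[
\norm{B(z)}^2=\kappa^2T^2+O(T),\qquad \scp{B(z)}z=\kappa T^2+O(T).
\]
As $\kappa<\gamma$, for large $T$ the inequality
$\norm{B(z)}^2\le\gamma\scp{B(z)}z$ holds on $Z$. It holds outside $Z$ by the choice
of $f$. Moreover, $B(0)=0$ and $\scp{(A+B)(z)}z>0$ for $z\ne0$. Thus $S=\{0\}$
and~\eqref{eq:star} holds.

Start at $x^0=x^{-1}=(\xi^0,T)$. The choice of $\tilde b$ gives
$x^1=(\vartheta\xi^1,Tt_1)$. For large $T$, no point with last coordinate $Ts_k$,
$k\ge1$, lies in $Z$. By induction, $x^k=(\vartheta^k\xi^k,Tt_k)$ for all $k\ge0$,
and so $\norm{x^k}\ge\vartheta^k\norm{\xi^0}$.

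\emph{Step 5: the linear examples.}
Let $X=\C$, and let $A$ and $B$ be multiplication by numbers $a$ and $b$. We need
$\re a\ge0$, $|b|^2\le\gamma\re b$ and $a+b\ne0$. The sequence $\zeta^{-k}$
satisfies the recursion if
\begin{equation}\label{eq:char}
1+a=(1-b)w,\qquad w=1-H(\zeta).
\end{equation}
We first take $\zeta=e^{i\theta}$ with small $\theta>0$ and use~\eqref{eq:rho}.
\begin{itemize}
\item In Cases I and II with $\alpha>1/3$, let $b=0$. Then $a=-H$ has positive real
part.
\item In Case~I with $\alpha\le1/3$, let $b=\frac\gamma2(1-\bar w/|w|)$, so that
$|b|^2=\gamma\re b$. Then
\[
\re a=-\re H+\tfrac\gamma2(|w|-\re w)
=\tfrac14(1-\alpha)^2(\gamma-\Gamma)\theta^2+o(\theta^2)>0 .
\]
\item In Case~III, let $a=0$. Then $1/b=1-1/H$, and as $\theta\to0$,
\[
\re\frac1b=1-\frac{\rho}{2|1-\alpha\zeta|^2}\to\frac1\Gamma>\frac1\gamma .
\]
\end{itemize}
Now move $\zeta$ slightly into the unit disc. Solve~\eqref{eq:char} again, for $a$
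in the first two situations and for $b$ in the third. The strict inequalities
persist, and $1/\zeta$ is a characteristic root of modulus greater than one. The
other root $z'$ differs from $1$, because $a+b\ne0$. For $x^0=x^{-1}=1$ we obtain
$x^k-z'x^{k-1}=(1-z')\zeta^{-k}$, which proves the claim.
\end{proof}

\begin{remark}
The operators $B$ of Step~5 are co-coercive between all pairs of points with the
constant $\gamma$. This is not claimed for those of Step~4, whose Lipschitz
constant may be much larger than $\gamma$. The bounds in Cases II and IV thus
belong to hypothesis~\eqref{eq:coco}. For comparison, if $A=0$ and $f$ is
quadratic, the stability bound is $2(1+\alpha)/(1+2\alpha)$. It stays above $4/3$,
whereas the bound of Case~IV tends to zero as $\alpha\to1$.
\end{remark}

\section{Convergence below the bounds}\label{sec:conv}

We now show that the examples are optimal. For Case~II we need two sign
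properties of $N$. The first will be combined with the monotonicity of $A$, and
the second with the convexity of $f$.

\begin{lemma}\label{lem:signs}
Let $N$ be the filter of Lemma~\ref{lem:N}.
\begin{enumerate}
\item[(i)] For each $n$, the symmetric matrix with entries
\[
\Theta_{il}=\sum_{k=\max(i,l)}^nN_{k-i}N_{k-l}\qquad(0\le i,l\le n)
\]
has nonpositive off-diagonal entries and row sums at least $1$.
\item[(ii)] There is a summable sequence $\mu_j\ge0$ with
$N^2=Y+\sum_{j\ge0}\mu_j(Y-\zeta^j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The partial sums $\sigma_k=N_0+\dots+N_k$ are nonincreasing and tend to $1$. For
$i,j\ge1$ we have $N_iN_{i+j}\le N_iN_j$. Hence
\begin{equation}\label{eq:corr}
\sum_{i=0}^kN_iN_{i+j}\le\sigma_kN_j\le0\qquad(j\ge1,\ k\ge0),
\end{equation}
which gives the sign of the off-diagonal entries. The $i$-th row sum is
\[
\sum_{k=i}^nN_{k-i}\sigma_k\ge\sigma_i\sigma_{n-i}\ge1 .
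\]

For (ii), write $|N|^2=\sum_{j\in\mathbb Z}w_j\zeta^j$. By~\eqref{eq:corr},
$\mu_j:=-2w_{j+1}\ge0$ for $j\ge0$. Squaring the first identity in~\eqref{eq:Nq}
gives
\[
\bar N^2-2\zeta|N|^2+\zeta^2N^2=m^{-2}(1-\zeta)^2\rho .
\]
The terms of degree at least two in $(1-\zeta)^2\rho$ are
$(1+\alpha)\zeta^2-\alpha\zeta^3=\zeta^2Y$. Keeping only such terms on both sides
and dividing by $\zeta^2$, we find
\[
N^2+\sum_{j\ge0}\mu_j\zeta^j=m^{-2}Y .
\]
At $\zeta=1$ this reads $m^{-2}=1+\sum_j\mu_j$, and (ii) follows.
\end{proof}

\begin{theorem}\label{thm:conv}
Let $X$ be a real Hilbert space. Let $A,B$ be as in~\eqref{eq:problem} and belong to
one of the Cases I--IV, and assume $S\ne\emptyset$ and~\eqref{eq:coco}. Let
$\alpha\in[0,1)$ and $\lambda>0$ be constant, with $\lambda L\le\gamma M$ for some
$\gamma<\Gamma(\alpha)$. Then the iterates of~\eqref{eq:LP} converge weakly to a
point of $S$.
\end{theorem}

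\begin{proof}
We use the normalized form \eqref{eq:alg}--\eqref{eq:star}. The letters $c,C$ denote
positive constants that do not depend on the horizon $n$.

\emph{Step 1: the multipliers.}
Choose filters $W,U,V$ as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{cllll}
\hline
Case & $W$ & $U$ & $V$ & $\nu$\\
\hline
I & $1$ & $1$ & $Y$ & $0$\\
II & $N$ & $N$ & $N^2$ & \\
III & $1$ & $1+\nu(1-\zeta)$ & $Y$ & $\alpha(1+\alpha)/(1-\alpha)$\\
IV & $1$ & $1+\nu(1-\zeta)$ & $U$ & $\alpha/(1-\alpha)$\\
\hline
\end{tabular}
\end{center}
In each case $U$ is extrapolating. On the circle put
\[
D=\re(WH\bar U),\qquad \Psi=\bar WU-\zeta V,\qquad s=|1-\zeta|^2\le4 .
\]
We claim that
\begin{equation}\label{eq:freq}
\Gamma|\Psi|^2\le4D,\qquad D\ge c\,s^2|U|^2 .
\end{equation}
In Case~II, \eqref{eq:rho} and~\eqref{eq:Nq} give $D=\frac12s\rho|N|^2$ and
$|\Psi|^2=s\rho|N|^2/m^2$, and we have $\rho\ge s/4$. In Case~IV,
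$H=(1-\alpha)(1-\zeta)U$, so that $D=\frac12(1-\alpha)s|U|^2$ and
$|\Psi|^2=s|U|^2$. In Cases I and III,
\begin{align*}
2D&=s\big[1-3\alpha+2\nu(1-\alpha)+\alpha(1+\nu)s\big],\\
|\Psi|^2&=s\big[(1+\nu-\alpha)^2+\alpha(1+\nu)s\big].
\end{align*}
Here $1-3\alpha+2\nu(1-\alpha)=\frac\Gamma2(1+\nu-\alpha)^2>0$ and $\Gamma\le2$.
This proves~\eqref{eq:freq} in all cases.

\emph{Step 2: notation.}
By~\eqref{eq:star} and the monotonicity of $A$, the operator $B$ takes a single
value $b^*$ on $S$. Fix $x^*\in S$ and put
\begin{align*}
x_k&=x^k-x^* &&(k\ge1),\\
a_k&=y^k-B(y^k)-x^{k+1}+b^* &&(k\ge0),\\
b_k&=B(y^k)-b^* &&(k\ge2).
\end{align*}
Extend these sequences by zero to all smaller indices, and let $y=Yx$. Then
$y_k=y^k-x^*$ for $k\ge2$, and
\begin{equation}\label{eq:dyn}
a_k+b_k=-(Hx)_{k+1}+e_k\qquad(k\in\mathbb Z),
\end{equation}
where $e_k=0$ unless $k\in\{0,1\}$. The pairs $(x_{k+1},a_k)$ and $(0,0)$ lie in the
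graph of the monotone operator $A(x^*+\cdot)+b^*$. Together with~\eqref{eq:star},
this gives
\begin{equation}\label{eq:pos}
\scp{a_k}{x_{k+1}}\ge0,\qquad \gamma\scp{b_k}{y_k}\ge\norm{b_k}^2 .
\end{equation}
We estimate from both sides the sum
\[
J_n=\sum_{k=0}^n\scp{(Wa)_k}{(Ux)_{k+1}}+\sum_{k=0}^n\scp{b_k}{(Vx)_k}.
\]

\emph{Step 3: the lower estimate.}
We show that
\begin{equation}\label{eq:lower}
J_n\ge\sum_{k=0}^n\scp{a_k}{x_{k+1}}+\sum_{k=0}^n\scp{b_k}{y_k}-C .
\end{equation}
Consider the first sum in $J_n$. In Case~I there is nothing to prove. In Case~II it
equals
\[
\sum_{i,l}\Theta_{il}\scp{a_i}{x_{l+1}}
=\sum_i\Big(\sum_l\Theta_{il}\Big)\scp{a_i}{x_{i+1}}
-\sum_{i<l}\Theta_{il}\scp{a_i-a_l}{x_{i+1}-x_{l+1}} .
\]
By Lemma~\ref{lem:signs}(i) and monotonicity, this is at least
$\sum_i\scp{a_i}{x_{i+1}}$. In Cases III and IV, let
$g_0(x)=g(x^*+x)-g(x^*)+\scp{b^*}x\ge0$. Then $a_k\in\partial g_0(x_{k+1})$, so the
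additional term satisfies
\[
\nu\sum_{k=0}^n\scp{a_k}{x_{k+1}-x_k}\ge\nu g_0(x_{n+1})\ge0 .
\]

Now consider the second sum. In Cases I and III we have $Vx=y$. In Cases II and IV,
\[
(Vx)_k=y_k+\sum_{j\ge0}\mu_j(y_k-x_{k-j})
\]
with summable $\mu_j\ge0$. This is Lemma~\ref{lem:signs}(ii) in Case~II, and it
follows from $V=Y+\nu(Y-1)$ in Case~IV. Let
$f_0(x)=f(x^*+x)-f(x^*)-\scp{b^*}x\ge0$. For $k\ge2$ we have $b_k=\nabla f_0(y_k)$
and $x_k=(y_k+\alpha x_{k-1})/(1+\alpha)$. Using convexity twice, we get
\[
\scp{b_k}{y_k-x_{k-j}}\ge f_0(y_k)-f_0(x_{k-j})
\ge f_0(x_k)-f_0(x_{k-j})+\alpha\big(f_0(x_k)-f_0(x_{k-1})\big).
\]
Since $f_0\ge0$ and $f_0(x_k)=0$ for $k\le0$, the sum of the right-hand side over
$2\le k\le n$ is at least $-(1+\alpha)f_0(x_1)$, for every $j$. Multiplying by
$\mu_j$ and summing over $j$ completes the proof of~\eqref{eq:lower}.

\emph{Step 4: the upper estimate.}
Let $u=Ux$ and $K_n=\max_{k\le n+1}\norm{u_k}$. Let $\tilde u$ be $u$ with all
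entries of index greater than $n+1$ set to zero. Let $\tilde b$ be $b$ with all
entries of index greater than $n$ set to zero. The sequence
$\tilde x=U^{-1}\tilde u$ is summable. It agrees with $x$ up to index $n+1$, because
filters use only present and past entries. By~\eqref{eq:dyn},
\[
J_n=\sum_{k\in\mathbb Z}\Big[\scp{\tilde b_k}{(V\tilde x)_k}
-\scp{(WH\tilde x)_{k+1}+(W\tilde b)_k}{(U\tilde x)_{k+1}}\Big]
+\sum_{k=0}^n\scp{(We)_k}{u_{k+1}} .
\]
The last sum is at most $CK_n$.

Put $\hat x=\sum_k\tilde x_k\zeta^k$ and $\hat b=\sum_k\tilde b_k\zeta^k$, with values
in the complexification of $X$, and let $\int$ denote the mean over the circle. By
Parseval's identity, the sum over $\mathbb Z$ equals
\[
-\int D\norm{\hat x}^2-\re\int\scp{\hat b}{\bar\zeta\Psi\hat x}.
\]
Fix $\gamma'\in(\gamma,\Gamma)$. Young's inequality and~\eqref{eq:freq} give
\[
|\Psi|\,\norm{\hat x}\,\norm{\hat b}
\le\frac1{\gamma'}\norm{\hat b}^2+\frac{\gamma'}\Gamma D\norm{\hat x}^2 .
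\]
Using also~\eqref{eq:pos} and the second part of~\eqref{eq:freq}, we obtain
\[
J_n\le\frac\gamma{\gamma'}\sum_{k=0}^n\scp{b_k}{y_k}
-c\int\norm{(1-\zeta)^2U\hat x}^2+CK_n .
\]
Together with~\eqref{eq:lower}, this yields
\begin{equation}\label{eq:main}
\sum_{k=0}^n\scp{a_k}{x_{k+1}}
+\Big(1-\frac\gamma{\gamma'}\Big)\sum_{k=0}^n\scp{b_k}{y_k}
+c\sum_{k\in\mathbb Z}\norm{\tilde u_k-2\tilde u_{k-1}+\tilde u_{k-2}}^2
\le C(1+K_n).
\end{equation}

\emph{Step 5: weak convergence.}
All terms on the left of~\eqref{eq:main} are nonnegative, and the term $k=n+3$ of
the third sum is $\norm{u_{n+1}}^2$. As this holds for every $n$, we get
$K_n^2\le C(1+K_n)$. Hence $u$ is bounded. It follows that
\begin{equation}\label{eq:summable}
\sum_k\scp{a_k}{x_{k+1}}<\infty,\qquad\sum_k\scp{b_k}{y_k}<\infty ,
\end{equation}
and that the second differences of $u$ tend to zero. For each fixed $l$, therefore,
\[
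l(u_{k+1}-u_k)=u_{k+l}-u_k+o(1).
\]
Since $u$ is bounded and $l$ is arbitrary, $u_{k+1}-u_k\to0$. Applying the filter
$1/U$ shows that $x^k$ is bounded and that $x^{k+1}-x^k\to0$. Next, $b_k\to0$
by~\eqref{eq:pos} and~\eqref{eq:summable}, and then $a_k\to0$ by~\eqref{eq:dyn}.

The graph of a maximal monotone operator is sequentially closed in the weak-strong
topology~\cite{BC}. We have $a_k-b^*\in A(x^{k+1})$, $B(y^k)\to b^*$ and
$y^k-x^{k+1}\to0$. So every weak cluster point $\bar x$ of the iterates satisfies
$-b^*\in A(\bar x)$ and $B(\bar x)=b^*$, and it belongs to $S$.

Let $d$ be the difference of two such cluster points. The sequences $a_k$ and $b_k$
do not depend on $x^*$. Subtracting the series~\eqref{eq:summable} for the two
cluster points shows that $\scp{a_k+b_k}d$ is summable. For $k\ge2$,
\[
a_k+b_k=(x^k-\alpha x^{k-1})-(x^{k+1}-\alpha x^k).
\]
Thus $\scp{x^k-\alpha x^{k-1}}d$ converges. Since $x^k-x^{k-1}\to0$, so does
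$\scp{x^k}d$. This forces $d=0$, and the proof is complete.
\end{proof}

\begin{remark}
For $M=\id$ and $L=l\id$, the points $(x^k-\alpha x^{k-1})/(1-\alpha)$ perform a
forward-backward update with the effective step size $\lambda/(1-\alpha)$, the
operators being evaluated at $y^k$ and $x^{k+1}$. Case~IV is contained in the other
three cases, so $\Gamma\le2(1-\alpha)$ in all of them. Under~\eqref{eq:coco},
therefore, no constant amount of inertia permits an effective step size above
$2/l$, the bound of the method without inertia.
\end{remark}

\section{Application to saddle-point problems}\label{sec:pd}

Case~II contains the problems for which the algorithm of~\cite{LP} was designed,
\begin{equation}\label{eq:saddle}
\min_x\max_y\ G(x)+Q(x)+\scp{Kx}y-F^*(y)-P^*(y).
\end{equation}
Here $K$ is a bounded linear map between Hilbert spaces, $G$ and $F^*$ are proper,
convex and lower semicontinuous, and $Q$ and $P^*$ are convex and differentiable.
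The inertial primal-dual forward-backward algorithm of~\cite{LP} is~\eqref{eq:LP}
with $\lambda=1$ and
\[
A=\begin{bmatrix}\partial G&K^*\\-K&\partial F^*\end{bmatrix},\qquad
B=\begin{bmatrix}\nabla Q&0\\0&\nabla P^*\end{bmatrix},\qquad
M=\begin{bmatrix}\tau^{-1}\id&-K^*\\-K&\sigma^{-1}\id\end{bmatrix}.
\]

\begin{corollary}\label{cor:pd}
Suppose that~\eqref{eq:saddle} has a saddle point and that $B$
satisfies~\eqref{eq:coco} with $L=\operatorname{diag}(L_Q\id,L_P\id)$, where
$L_Q,L_P>0$. Let $\alpha\in[0,1/3]$ be constant, let $0<\gamma<2m(\alpha)^2$, and let
\[
0<\tau\le\frac\gamma{L_Q},\qquad 0<\sigma\le\frac\gamma{L_P},\qquad
\norm K^2\le\Big(\frac1\tau-\frac{L_Q}\gamma\Big)
\Big(\frac1\sigma-\frac{L_P}\gamma\Big).
\]
Then the iterates converge weakly to a saddle point.
\end{corollary}

\begin{proof}
The operator $A$ is the sum of a subdifferential and a bounded skew operator, so it
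is maximal monotone. The operator $B$ is the gradient of $Q(x)+P^*(y)$. The
conditions on $\tau$ and $\sigma$ give $M\ge L/\gamma$. In particular, $M$ is
uniformly positive definite, and Case~II of Theorem~\ref{thm:conv} applies.
\end{proof}

\begin{remark}
The function $m$ is concave with $m'(0)=-1/2$, so it is decreasing. At
$\alpha=1/3$ we have $\rho=|1-\zeta|^2/3$ and $m=4/(\sqrt3\,\pi)$. Hence every
$\gamma<32/(3\pi^2)$ is admissible for all $\alpha\in[0,1/3]$. This includes the pair
$\gamma=1$, $\alpha=1/3$ from the deconvolution experiment of~\cite{LP}, where $Q$ is
quadratic. By Corollary~\ref{cor:pd}, that pair remains safe when the gradients are
nonlinear and satisfy only~\eqref{eq:coco}. The examples of Theorem~\ref{thm:div} are
not constructed to have the block structure of~\eqref{eq:saddle}, so we do not claim
that the corollary is sharp.
\end{remark}

\section{Conclusion}

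We have determined the exact constant step size bounds of the inertial
forward-backward algorithm when the forward operator is co-coercive with respect to
the solution set. The bound of Lorenz and Pock is optimal for general monotone
operators. Potentials for one or both operators lead to three larger bounds. When
only the forward operator has a potential, the bound is an elliptic integral, and a
single filter provides both the divergent examples and the convergence proof.

It remains to decide convergence at $\gamma=\Gamma(\alpha)$, to extend
Theorem~\ref{thm:conv} to variable parameters, and to find the exact region within
the class~\eqref{eq:saddle}.

\end{document}
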